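# Exponentially vanishing basins of attraction in neural networks with a linear number of parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Soudry and Hoffer (2017) studied a network with one hidden layer, $N$ Gaussian samples and roughly $N\log^4N$ weights. They proved that the activation regions containing sub-optimal differentiable local minima have exponentially small angular volume. The question behind their theorem remained open: how likely is training to be trapped?

**Results:** We consider $d_1$ (leaky) rectifier units in dimension $d_0\gg\sqrt{N\log N}$, with both layers trained from the standard scale. We assume only $d_0d_1\ge CN$. Outside a set of initial weights of angular volume $\exp(-cd_0d_1)$, every gradient trajectory with bounded initial loss reaches a prescribed training error $\epsilon>0$, for every labeling. If one scalar output gain is also trained, the loss falls below $\epsilon$ and stays there. For leaky units and $d_0\propto N$, neither the gain nor the condition on the initial loss is needed: at constant width, the basins of all sub-optimal critical points together have volume at most $\exp(-cd_0d_1)$. Saddles and non-differentiable points are covered throughout. The exponent is optimal up to a logarithmic factor.

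## 1 Introduction

**Motivation.** Sub-optimal local minima exist in neural networks, yet gradient methods seldom stop at them. Soudry and Hoffer [1] asked for the probability of such a failure. As a first step, they bounded the angular volume of the activation regions that contain a differentiable local minimum with classification error above $\epsilon$. Their bound is $\exp(-c_\epsilon N^{3/4}(d_0d_1)^{1/4})$.

They also explained why this says little about training. The basin of a minimum can be far larger than its region. A trajectory can also stop at a saddle, or at a point where the loss is not differentiable. We address these three difficulties together, by bounding the volume of the initial points from which training fails.

**Main contributions.** We work in the limit $N\to\infty$, under the following assumptions.

**Assumption 1.** The $N$ inputs are independent standard normal vectors in $\mathbb R^{d_0}$.

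**Assumption 2.** $d_0\le N$ and $N\log N=o(d_0^2)$.

**Assumption 3.** $d_0d_1\ge CN$, where $C$ is a sufficiently large constant that depends on the fixed parameters of each statement.

The geometric core is Theorem 5. For all weight matrices outside a set of volume $\exp(-cd_0d_1)$, a residual that is spread over the samples produces a gradient of full size. This remains true when every neuron is rotated adversarially by a small *constant* angle. We derive three consequences.

1. **Training with $O(N)$ parameters (Theorem 7).** Outside that set, gradient flow from bounded loss reaches error $\epsilon$. With a trained output gain it converges to loss at most $\epsilon$. Corollary 9 treats stochastic gradient descent (SGD).
2. **Entire basins (Theorem 10).** For leaky units and $d_0\propto N$, gradient flow on the unmodified network reaches zero loss from all initial weights but an $\exp(-cd_0d_1)$ fraction.
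3. **Local minima (Corollary 6).** The bound of [1] improves to $\exp(-cd_0d_1)$ and extends to neighborhoods of non-differentiable minima.

In the other direction, Theorem 11 exhibits a sub-optimal basin of volume $\exp(-O(d_0d_1\log(Nd_1)))$.

**Plausibility of assumptions.** Assumption 1 and the constant target error are taken from [1]. Assumption 2 covers the range of dimensions studied there. Assumption 3 removes the factor $\log^4N$, in qualitative agreement with the experiments of [1], where training succeeds with about one weight per sample. The labels are arbitrary and may depend on the inputs and on the initialization.

**Previous work.** Safran and Shamir [2] studied the quality of the basin containing a random initial point. Karhadkar et al. [3] and Boursier et al. [4] showed, in several settings, that most activation regions contain no bad minimum. These landscape results do not control a trajectory that crosses many regions.

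Du et al. [5] proved convergence at large polynomial width. The refinements [6, 7] still require at least order $N^2$ parameters. Ji and Telgarsky [8] bound the error of a suitable iterate under a margin assumption. Daniely [9, 10] memorizes random labels with $\tilde O(N)$ parameters, using a specially chosen initialization or step. Bubeck et al. [11] construct small interpolating networks by adding neurons one group at a time. Montanari and Zhong [12] and Bombari et al. [13] bound the tangent kernel at initialization with $N\,\mathrm{polylog}\,N$ parameters. Such bounds give convergence after a rescaling that nearly freezes the weights [14].

With $O(N)$ parameters at the standard scale, the analysis must allow neurons to turn by a constant angle, so that a constant fraction of all activations change. We know of no earlier guarantee for arbitrary labels in this regime, nor of one with a failure probability exponentially small in the number of weights.

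## 2 Preliminaries and notation

**Model.** Let $X=[x_1,\dots,x_N]\in\mathbb R^{d_0\times N}$ and $y\in\{0,1\}^N$. Fix $\rho\in[-1,1)$. Put $f(u)=ua(u)$, where $a(u)=1$ for $u>0$ and $a(u)=\rho$ for $u<0$. The outputs are

$$\hat y_n=\frac{s}{\sqrt{d_1}}\sum_{i=1}^{d_1}z_if(w_i^\top x_n).$$

The matrix $W$ has rows $w_i$, and $\Theta=(W,z)$. Initially $\|w_i\|=1$, $z_i=\pm1$ and $s=1$, which is the usual fan-in scale.

**Loss.** Let $L=\frac1N\sum_n\ell(\hat y_n,y_n)$, and define the residual by $e_n=-\ell'(\hat y_n,y_n)$. The fraction of misclassified samples is denoted by MCE. We assume that each $\ell(\cdot,y)$ is convex, has infimum zero, and has a $\Lambda$-Lipschitz derivative. We also assume $|\ell'|\ge b>0$ on misclassified samples.

Examples are the mean square error (MSE) with decision threshold $1/2$, and the logistic loss with threshold $0$. Smoothness gives $(\ell')^2\le2\Lambda\ell$, so

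$$b^2N\cdot\mathrm{MCE}\le\|e\|^2\le2\Lambda NL.\tag{1}$$

**Training.** The set $\mathcal A(w)$ of *gate vectors* consists of all $a\in[\rho,1]^N$ with $a_n=a(w^\top x_n)$ whenever $w^\top x_n\neq0$. A *trajectory* is an absolutely continuous curve that satisfies, at almost every time,

$$\dot w_i=\frac{sz_i}{N\sqrt{d_1}}X(a_i\odot e)\ \text{ for some }a_i\in\mathcal A(w_i),\qquad \dot z=-\nabla_zL,\qquad \dot s=-\kappa\,\partial_sL.\tag{2}$$

This includes every Clarke subgradient flow. Our statements hold for all trajectories, so uniqueness is not needed. The *standard network* has $\kappa=0$, so that $s\equiv1$.

**Additional notation.** The symbol $\odot$ is the entrywise product, and $X_T$ consists of the columns indexed by $T$. Data matrices carry the operator norm, and parameters carry the Euclidean norm. Constants may depend on $\rho$ and $\ell$. All statements are for sufficiently large $N$.

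## 3 Basic Properties of Gradient Trajectories

The first lemma is standard; see [15] for a general version.

**Lemma 1.** *Every trajectory satisfies $\dot L=-\|\dot\Theta\|^2-\kappa(\partial_sL)^2$ almost everywhere. Consequently $\|\Theta(t)-\Theta(0)\|^2\le tL(0)$.*

**Stalled neurons.** The analysis in [1] starts from the condition $X(a_i\odot e)=0$, which every neuron satisfies at a differentiable local minimum. We need an approximate version that tolerates a change of weights.

**Definition 2.** A nonzero $e\in\mathbb R^N$ is *$\theta$-spread* if at least $\theta N$ coordinates satisfy $|e_n|\ge\theta\|e\|/\sqrt N$.

**Definition 3.** A unit vector $\bar w$ is *$(e,\gamma,\delta)$-stalled* if there exist $w$ and $a\in\mathcal A(w)$ with

$$\|w-\bar w\|\le\delta,\qquad\|X(a\odot e)\|\le\gamma\sqrt{d_0}\,\|e\|.$$

A matrix with unit rows is *$(\theta,\gamma,\delta)$-mobile* if, for every $\theta$-spread $e$, fewer than half of its rows are $(e,\gamma,\delta)$-stalled.

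**Lemma 4.** *Let $W(0)$ be $(\theta,\gamma,\delta)$-mobile, with $\delta\le1/2$. If $\|\Theta-\Theta(0)\|\le\delta\sqrt{d_1}/2$ and the residual is $\theta$-spread, then every velocity allowed by (2) satisfies*

$$\|\dot\Theta\|\ge\frac{\gamma|s|\sqrt{d_0}}{4N}\,\|e\|.$$

**Angular volume.** Following [1], the angular volume $\mathcal V(\mathcal R)$ of a set of weight matrices is the probability that $W\in\mathcal R$ when the rows are independent and uniform on the unit sphere.

## 4 Main Results

**Angular volume of non-mobile weights.**

**Theorem 5.** *For every $\theta\in(0,1]$ there are $\gamma,\delta\in(0,1/2]$ and $c,C>0$ with the following property. Given Assumptions 1–3, with probability at least $1-2\exp(-N/2)$ over $X$, the set $\mathcal B$ of matrices that are not $(\theta,\gamma,\delta)$-mobile satisfies*

$$\mathcal V(\mathcal B)\le\exp(-cd_0d_1).$$

*Proof idea:* Random rounding reduces the residuals to $\exp(O(N))$ candidates. For each candidate we must show that $k$ random neurons all stall with probability $\exp(-\Omega(d_0k))$. These events are dependent, because the neurons share the data. We show that each stalled neuron has a *witness*: an unlikely event that can be checked by revealing at most three directions of the data, or that can be postponed until the end. Revealing the witnesses one at a time makes their probabilities multiply.

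**Corollary 6.** *Fix $\epsilon\in(0,1/2]$ and take $\theta=\epsilon$. Consider any local minimum of the MSE of the standard network with $\mathrm{MCE}>\epsilon$, for any labels. Then $\mathcal B$ contains every matrix in which at least half of the rows are within $\delta$ of a positive multiple of the corresponding row of that minimum. If the minimum lies in an open activation region, $\mathcal B$ contains all matrices with unit rows in that region.*

**Main result: angular volume of failed training.**

**Theorem 7.** *Fix $0<\epsilon<M$. There are $c,C,\tau,\kappa_0>0$ such that, given Assumptions 1–3, the following holds with probability at least $1-2\exp(-N/2)$ over $X$. There is a set $\mathcal B$ with*

$$\mathcal V(\mathcal B)\le\exp(-cd_0d_1)$$

*such that, for all $W(0)\notin\mathcal B$, all signs $z(0)$ and all labels with $L(0)\le M$:*

*(a) If $\kappa=0$, every trajectory reaches $\mathrm{MCE}\le\epsilon$ by time $\tau N/d_0$.*

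*(b) If $\kappa=\kappa_0d_0/N$, every trajectory has $L(t)\le\epsilon$ for all $t\ge\tau N/d_0$.*

In case (b), therefore, the basins of all critical points with loss above $\epsilon$ meet $\{L(0)\le M\}$ in a set of volume at most $\exp(-cd_0d_1)$.

*Proof idea:* While the residual is spread, Lemma 4 forces a fast decrease of the loss, and this cannot last long enough for the weights to leave the ball. Otherwise few samples are misclassified. A large loss must then come from a few oversized outputs, which the gain shrinks.

The condition $L(0)\le M$ is easy to arrange.

**Corollary 8.** *Take $M$ sufficiently large, depending only on $\ell$ and $\epsilon$. After adjusting $c$ and $C$, conclusions (a) and (b) hold with probability at least $1-\exp(-cd_0d_1)$ under either of these initializations:*

*(i) Draw $d_1/2$ independent uniform rows, and use each twice with opposite output signs.*

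*(ii) Fix signs with $|\sum_iz_i|\le\sqrt{d_1}$, draw independent uniform rows, and redraw if $L(0)>M$. A redraw has probability at most $\exp(-cd_0)$.*

**Corollary 9 (SGD).** *In Theorem 7(a), suppose also that $|\ell'|\le1$ (as for the logistic loss), $d_1\le N$ and $N/d_0\to\infty$. There is an absolute constant $p$ such that the following holds with probability $1-o(1)$ over $X$. From each initial point allowed there, single-sample SGD with step $N^{-p}$ reaches $\mathrm{MCE}\le\epsilon$ within $N^{p+1}$ steps, except with probability $\exp(-d_0d_1)$ over the sampling.*

**Entire basins in proportional dimension.**

**Theorem 10.** *Consider the MSE of the standard network, with $0<\rho<1$, $N\le\alpha d_0$ for a constant $\alpha$, and fixed initial signs with $|\sum_iz_i|\le\sqrt{d_1}$. Given Assumptions 1–3, the following holds with probability $1-o(1)$ over $X$. For all $W(0)$ outside a set of angular volume $\exp(-cd_0d_1)$, and all real labels with $\|y\|^2\le N$, every trajectory converges to a global minimum, and $L(t)\le L(0)\exp(-ct)$.*

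Here Assumption 3 asks only for a constant number of neurons.

**A large sub-optimal basin.**

**Theorem 11.** *Consider the MSE, with Assumptions 1–2, $d_0<N$, $\kappa\in[0,1]$ and $\sum_iz_i(0)=0$. With probability $1-o(1)$ over $X$, there are labels and a set of initial weights of angular volume at least*

$$\exp\big(-6d_0d_1\log(Nd_1)\big)$$

*from which $1/3\le L(t)\le2$ at all times. If $\rho=0$, the labels are binary and linearly separable, and $\mathrm{MCE}\ge1/3$ at all times. Otherwise they are real, with $\|y\|^2=N$.*

## 5 Discussion

**Convergence and stopping.** For the standard network with $N/d_0\to\infty$, we prove that a low error is reached. This is a guarantee for training that stops at a target error. It does not exclude a later increase of the error. To control the limit in that range we train the gain $s$, as is done in weight normalization [16]. Whether the gain is necessary remains open.

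**Large initial loss.** Only Theorem 10 covers initial points with very large loss. In general dimension, independent initialization without the redraw in Corollary 8(ii) gives the weaker failure bound $2\exp(-cd_0)$.

**Related results.** Several ingredients are borrowed. Separating spread vectors from nearly sparse ones follows Rudelson and Vershynin [17]. Random rounding in place of a net follows Livshyts [18]. Chaining with a truncation that depends on the scale goes back to Ossiander [19]. Revealing a Gaussian matrix direction by direction is in the spirit of Bolthausen [20]. The new step is Lemma 12, which combines these ideas into a product bound for dependent neurons.

**Modifications and extensions.** We have not optimized the constants, and their dependence on $\epsilon$ is poor. Fitting all real labels exactly requires $(d_0+1)d_1\ge N$, so the order of the width in Theorem 10 is optimal. The logarithmic gap in the exponent, dimensions below $\sqrt N$, and deeper networks remain open.

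# Supplementary information – Appendix

Part I derives all the results from Lemma 12, and Part II proves that lemma. We abbreviate $d=d_0$. Unnumbered constants may change from line to line.

## Extended Preliminaries

**Fact A** [17]. For an $m\times n$ standard Gaussian matrix with $m\ge n$, each of the events $\sigma_{\max}>\sqrt m+\sqrt n+t$ and $\sigma_{\min}<\sqrt m-\sqrt n-t$ has probability at most $\exp(-t^2/2)$. Also, $\mathbb P(\sigma_{\min}\le t/\sqrt n)\le Ct$. In particular, with probability at least $1-\exp(-N/2)$,

$$\|X\|\le3\sqrt N,\qquad\text{and hence}\qquad\sum_n\|x_n\|^2\le9Nd.\tag{3}$$

**Fact B** [21]. A $1$-Lipschitz function of independent uniform unit vectors in $\mathbb R^d$ exceeds its mean by $t$ with probability at most $\exp(-cdt^2)$.

**Fact C** (Talagrand; see [21]). A convex $1$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by $t$ with probability at most $4\exp(-t^2/16)$.

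**Fact D** (volume comparisons).

- A subset of a ball of radius $R$ in $\mathbb R^m$ has an $r$-net with at most $(1+2R/r)^m$ points.
- For $h\le1$, the ball of radius $2$ contains at most $(C/h)^N$ points of $(h/\sqrt N)\mathbb Z^N$.
- A standard Gaussian vector in $\mathbb R^m$ lies in a given ball of radius $t\sqrt m$ with probability at most $(Ct)^m$.

# Part I. Proofs of the main results

## 6 Trajectories: Proofs of Lemmas 1 and 4

Along an absolutely continuous curve, each pre-activation $u(t)$ satisfies $\dot u=0$ almost everywhere on $\{u=0\}$. Hence $\frac{d}{dt}f(u)=a\dot u$ almost everywhere, for every admissible gate $a$. The chain rule and (2) give the formula for $\dot L$. By Cauchy–Schwarz,

$$\|\Theta(t)-\Theta(0)\|^2\le t\int_0^t\|\dot\Theta\|^2\le tL(0).$$

For Lemma 4, at most $d_1/4$ pairs $(w_i,z_i)$ are farther than $\delta$ from their initial values. Fewer than $d_1/2$ initial rows are stalled. So at least $d_1/4$ neurons have both $|z_i|\ge1/2$ and $\|X(a_i\odot e)\|>\gamma\sqrt d\|e\|$. Summing their contributions to $\|\dot\Theta\|^2$ proves the claim. ∎

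## 7 Mobility: Proof of Theorem 5 and its corollary

**Lemma 12.** *For every $\theta\in(0,1]$ there are $\gamma_1,\delta\in(0,1/2]$ and $c_1>0$ with the following property. Let $e$ be a deterministic $\theta$-spread unit vector whose nonzero entries have magnitude at least $1/N$. Let $\bar w_1,\dots,\bar w_k$ be independent uniform unit vectors, independent of $X$, with $k\log N=o(d)$. Then*

$$\mathbb P\big(\|X\|\le3\sqrt N\text{ and all }\bar w_i\text{ are }(e,\gamma_1,\delta)\text{-stalled}\big)\le\exp(-c_1dk).$$

Take the constants of this lemma for $\theta/4$. Set $\gamma=\gamma_1/4$ and $h=\min(\theta/2,\gamma_1/24)$. Let $\mathcal Q$ be the set of $\theta/4$-spread vectors in $(h/\sqrt N)\mathbb Z^N$ with norm in $[1/2,2]$. By Fact D, $|\mathcal Q|\le\exp(C_1N)$.

**Lattice residuals.** For $q\in\mathcal Q$, let $p_q(X)$ be the spherical measure of the $(q,\gamma_1,\delta)$-stalled directions. Lemma 12, applied to $q/\|q\|$, gives

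$$\mathbb E\big[p_q^k\,\mathbf 1\{\|X\|\le3\sqrt N\}\big]\le\exp(-c_1dk).$$

Choose $k=\lceil2(C_1+1)N/(c_1d)\rceil$, which Assumption 2 permits. Apply Markov's inequality and a union bound. With probability at least $1-2\exp(-N/2)$, (3) holds and $p_q\le\exp(-c_1d/2)$ for all $q\in\mathcal Q$.

Fix such an $X$. The matrices that have at least $d_1/4$ stalled rows for some $q\in\mathcal Q$ have volume at most

$$\exp(C_1N)\,2^{d_1}\exp(-c_1dd_1/8)\le\exp(-c_1dd_1/16),\tag{4}$$

by Assumption 3.

**General residuals.** Suppose at least half of the rows of $W$ are $(e,\gamma,\delta)$-stalled for some $\theta$-spread unit vector $e$. Round each coordinate independently and without bias to an adjacent multiple of $h/\sqrt N$. The resulting vector $q$ always belongs to $\mathcal Q$.

For a fixed gate vector $a$, (3) gives

$$\mathbb E\|X(a\odot(q-e))\|^2\le\frac{h^2}N\sum_n\|x_n\|^2\le9h^2d.$$

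Apply this to the gate vector that certifies a stalled row. With probability at least $3/4$,

$$\|X(a\odot q)\|\le(\gamma+6h)\sqrt d\le\gamma_1\sqrt d\,\|q\|.$$

Some outcome $q$ therefore has at least $d_1/4$ stalled rows, and $W$ belongs to the set bounded in (4). This proves Theorem 5. ∎

**Proof of Corollary 6.** At a local minimum, stationarity in $z$ gives $\hat y\perp e$, so $\|y-\hat y\|\le\|y\|\le\sqrt N$. More than $\epsilon N$ entries of $y-\hat y$ have magnitude at least $1/2$. Hence $e$ is $\epsilon$-spread.

Each neuron has a gate vector $a\in\mathcal A(w_i)$ with $X(a\odot e)=0$. If $z_i\ne0$, this is Clarke's necessary condition. If $z_i=0$, a small change of $w_i$ gives another local minimum with the same residual. Stationarity in $z_i$ then shows that $w\mapsto\sum_ne_nf(w^\top x_n)$ vanishes near $w_i$. Differentiating at a nearby generic point gives the required $a$.

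Gate sets are invariant under positive scaling and constant on open activation regions. Both claims follow. ∎

## 8 Training: Proof of Theorem 7 and its corollaries

Choose $B>0$ and $u_0,u_1\in[-B,B]$ with $\ell(u_y,y)\le\epsilon/4$. Put

$$\mu=\epsilon\min\{b,1/(4B)\},\qquad\theta=\min\{1,\mu^2/(8\Lambda M)\},$$

and take $\gamma,\delta,\mathcal B$ from Theorem 5.

Call a time *diffuse* if $\|e\|_1\ge\mu N$. By (1) and Cauchy–Schwarz, at least $\theta N$ entries then have magnitude at least $\mu/2$. Thus $e$ is $\theta$-spread, and $\|e\|\ge\mu\sqrt N$.

We will choose $\tau$ independently of $C$, and then require $C\ge4M\tau/\delta^2$. By Lemma 1, the trajectory stays in the ball of Lemma 4 until time $\tau N/d$. At diffuse times in this interval,

$$-\dot L\ge\|\dot\Theta\|^2\ge c_2s^2d/N,\qquad c_2=(\gamma\mu/4)^2.\tag{5}$$

**Part (a).** Every time with $\mathrm{MCE}>\epsilon$ is diffuse. By (5), these times have total length at most $MN/(c_2d)$. Any $\tau>M/c_2$ works.

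**Part (b).** Set

$$s_0=\tfrac12(\epsilon/M)^2,\quad\tau_1=\frac M{c_2s_0^2},\quad\kappa_0=\min\Big\{1,\frac{s_0^2}{4M\tau_1}\Big\},\quad\tau=\tau_1+\frac{16M}{\kappa_0\epsilon^2}+1.$$

Follow the trajectory until $L\le\epsilon$, or $s\notin(s_0,2)$, or $t=\tau N/d$. We show that the first alternative occurs first.

By (5), diffuse times have total length at most $\tau_1N/d$. Since $\int\dot s^2\le\kappa M$, the integral of $|\dot s|$ over these times is at most $\sqrt{\kappa_0M\tau_1}\le s_0/2$. Their total contribution to the variation of $\log s$ is at most $1/2$.

At all other times, convexity gives

$$s\,\partial_sL=\frac1N\sum_n\ell'(\hat y_n,y_n)\hat y_n\ge L-\frac\epsilon4-B\mu\ge\frac L2.$$

Hence $\dot s<0$ and

$$-\dot L\ge\kappa(\partial_sL)^2=|\dot s|\,\partial_sL\ge\frac L2\cdot\frac{|\dot s|}s.$$

These times decrease $\log s$ by at most $2\log(M/\epsilon)$ in total. Consequently $s$ stays between $\exp(-1/2)(\epsilon/M)^2$ and $\exp(1/2)$, strictly inside $(s_0,2)$.

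At non-diffuse times we also have $-\dot L\ge\kappa\epsilon^2/16$. The two kinds of times therefore have total length less than $\tau N/d$. So $L$ reaches $\epsilon$, and it never increases. ∎

**Proof of Corollary 8.** The preceding proof uses only mobility and $L(0)\le M$. In case (i), duplicating the rows preserves mobility, and the initial output is zero.

In case (ii), independence and the condition on the signs give $\mathbb E_W\hat y_n^2\le\|x_n\|^2/d$. The map $W\mapsto\hat y$ is $\|X\|$-Lipschitz. By (3) and Fact B,

$$\mathbb P_W\big(\|\hat y\|>(3+t)\sqrt N\big)\le\exp(-cdt^2).\tag{6}$$

Take $t=1$ and use $\ell(u,y)\le C(1+u^2)$ to bound the probability of a redraw. Conditioning on $L(0)\le M$ then at most doubles the probability of $\mathcal B$. ∎

**Proof of Corollary 9.** With probability $1-o(1)$, the data have two further properties.

- For every unit $w$, at most $2d$ samples satisfy $|w^\top x_n|\le N^{-4}$. Given (3), a union bound over an $N^{-5}$-net has failure probability at most $(3N^5)^d(2N^{-3})^{2d}=o(1)$.
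- Whenever $|T|\le2d$, we have $\|X_T\|\le C\sqrt{d\log(N/d)}$. This follows from Fact A and a union bound.

Stop SGD if it leaves the ball of Lemma 4. In that ball, sample gradients, and their Lipschitz constants at fixed gates, are $N^{O(1)}$ with absolute exponents.

Let $\eta=N^{-p}$. In each step the first-order change of $z_i^2-\|w_i\|^2$ vanishes by homogeneity. Over $N^{p+1}$ steps its total change is at most $\eta N^{O(1)}\le N^{-2}$, for large $p$. Hence $\|w_i\|\le1/N$ implies $|z_i|\le2/N$.

Compare the full gradient $G$ at an iterate with any admissible full gradient within distance $r=N^{-p_1}$, where $p_1$ is a large absolute constant. Neurons with $\|w_i\|\le1/N$ contribute $O(1/N)$ to the difference. Every other neuron changes at most $2d$ gates. Since $|e_n|\le1$, the difference has norm

$$O\big(d\sqrt{\log(N/d)}/N\big)=o\big(\sqrt{d/N}\big).\tag{7}$$

Divide the run into blocks of $m=N^{p-p_2}$ steps, with $p_2$ an absolute constant so large that a block moves by at most $r$. Apply Azuma's inequality to each coordinate and each block. For large $p$, the average sampling noise in every block has norm at most $1/N$, except with probability $\exp(-N^2)\le\exp(-dd_1)$.

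Suppose a block starts with $L\le M$ and $\mathrm{MCE}>\epsilon$. Then $\|G\|^2\ge c_2d/N$, as in (5). By (7), its displacement is $-m\eta(G+o(\|G\|))$, and the loss falls by at least $\frac12m\eta\|G\|^2$.

Consecutive blocks of this kind have total displacement at most $4M\sqrt{N/(c_2d)}$. This is below $\delta\sqrt{d_1}/4$ when $C$ is large, so the run is not stopped. Together they contain at most $2MN/(c_2d\eta)=o(N^{p+1})$ steps. Some block must therefore start with $\mathrm{MCE}\le\epsilon$. ∎

## 9 Entire basins: Proof of Theorem 10

Choose $\theta$ small in terms of $\alpha$ and $\rho$. By Fact A and a union bound, with probability $1-o(1)$ we have $\sigma_{\min}(X_T)\ge\sqrt d/2$ for all nonempty $T$ with $|T|\le\theta N$.

If $e\neq0$ is not $\theta$-spread, there is such a $T$ with $\|e_{T^c}\|\le\theta\|e\|$. For every $a\in[\rho,1]^N$ it follows that

$$\|X(a\odot e)\|\ge\Big(\frac\rho2\sqrt{1-\theta^2}-3\theta\sqrt\alpha\Big)\sqrt d\,\|e\|\ge\frac\rho4\sqrt d\,\|e\|.$$

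So for mobile $W(0)$, Lemma 4 holds for *every* residual, with $\min(\gamma,\rho/4)$ in place of $\gamma$. Inside its ball, $\|\dot\Theta\|\ge c_3\sqrt L$. Lemma 1 now gives

$$\dot L\le-c_3^2L,\qquad\|\dot\Theta\|\le-\frac2{c_3}\frac d{dt}\sqrt L.$$

The path inside the ball thus has length at most $2\sqrt{L(0)}/c_3$.

Apply (6) with $t=c_3\delta\sqrt{d_1}/10$. Outside a further set of volume $\exp(-cdd_1)$, we have $\sqrt{L(0)}\le4+t$ for all admissible labels. For $d_1$ above a constant, the length is then less than $\delta\sqrt{d_1}/2$. The trajectory never leaves the ball, has finite length, and converges to zero loss. ∎

## 10 A large basin: Proof of Theorem 11

Let $w_*$ be the first coordinate vector, and let $D=\operatorname{diag}(a(w_*^\top x_n))$. Choose labels with $XDy=0$. If $\rho=0$, take $y_n=\mathbf 1\{w_*^\top x_n<0\}$. Otherwise take a vector of norm $\sqrt N$ in the kernel of $XD$.

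With probability $1-o(1)$, (3) holds, $\|y\|^2\ge N/3$, and all $|w_*^\top x_n|\ge N^{-2}$. By Fact A, the smallest nonzero singular value of $XD$ is also at least $1/N$. For $\rho=0$, this uses that the active columns are standard Gaussian after independent random sign changes.

Start all rows within $r=N^{-5}d_1^{-1/2}$ of $w_*$. These matrices have volume at least $(r/3)^{dd_1}$, by Fact D.

As long as $(\Theta,s)$ has moved by less than $N^{-3}/2$, every neuron has the gates of $w_*$. With $\beta=sd_1^{-1/2}\sum_iz_iw_i$, we then have

$$L=\|y\|^2/N+\mathcal E,\qquad\mathcal E=\|DX^\top\beta\|^2/N,\qquad\|\nabla_WL\|^2\ge N^{-3}\mathcal E.$$

The initial signs sum to zero, so $\sqrt{\mathcal E(0)}\le3N^{-5}$. As in Section 9, using $\kappa\le1$, the path has length at most $2N^{3/2}\sqrt{\mathcal E(0)}\le6N^{-7/2}$. The gates therefore never change, and the bounds on $L$ follow. If $\rho=0$, every sample with label $1$ has output $0$ forever. ∎

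# Part II. Proofs of technical results

## 11 Witnesses for stalled neurons: Proof of Lemma 12

Constants are chosen in the following order: a large absolute constant $K$, then small $\sigma$ and $\gamma_1$, then a large integer $j_0$. Finally, $\delta=16^{-j_0}$.

### 11.1 Scales and nets

Let $S$ index the $\lfloor\theta d/4\rfloor$ largest entries of $e$ in magnitude. Condition on $X_S$, and let $H$ be the span of its columns. From now on, sums over $n$ exclude $S$. For these indices, $|e_n|\le2/\sqrt{\theta d}$.

For $j_0\le j\le J=\lceil\log_2N\rceil$, define

$$T_j=\{n\notin S:|e_n|>2^{-j}/\sqrt d\},\qquad\text{so that }|T_j|\le4^jd.$$

The set $T_J$ contains all remaining nonzero entries. Put $m_{j_0}=d/j_0$, and $m_j=Kjd$ for $j>j_0$.

We process the directions $\bar w_i$ in order. Before a step, we have a subspace $E$ of dimension at most $3k$, on which the projections of the samples have been revealed. We also have a list of at most $k$ *recorded* vectors indexed by $n\notin S$. Initially $E=\{0\}$ and the list is empty.

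Write $\bar w$ for the current direction, and $\Pi$ for the projection onto $E^\perp$. Let $\mathbb E_E$ integrate out the standard Gaussian vectors $\Pi x_n$, with all other arguments held fixed. We use the following finite sets, chosen without reference to the samples outside $S$.

- $V$ is an $N^{-4}$-net of the radius-$2$ ball in $E$. Its size is at most $(5N^4)^{3k}=\exp(o(d))$.
- $U$ is a $1/2$-net of the unit sphere in $E^\perp$, of size at most $5^d$.
- $\Omega_{j_0}=\{\Pi\bar w\}$. For $j>j_0$, $\Omega_j$ is a $16^{-j}$-net of $\{\omega\in E^\perp:1/4\le\|\omega\|\le2\}$, of size at most $\exp(5jd)$.

For $v\in V$, put

$$q_{v,n}=e_n\,a\big((v+\Pi\bar w)^\top x_n\big),\qquad Z_v=\sum_n(1-\mathbb E_E)[q_{v,n}\Pi x_n].$$

### 11.2 The witnesses and their probabilities

A *witness* is one of the events below, together with its indices. Types 1–6 also include the requirement that type 0 fails. In particular, they have $\|\Pi\bar w\|\ge1/2$, so all the gates they involve are almost surely defined. The probability bounds are conditional on the information already revealed.

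**Type 0: a direction that is not new.** This is the event $\operatorname{dist}(\bar w,E+H)<1/2$. Since $\dim(E+H)\le d/2$, Fact B bounds its probability by $\exp(-cd)$.

**Type 1: a large increment.** The indices are $j<J$, $v\in V$, $u\in U$, $\omega\in\Omega_j$ and $\omega'\in\Omega_{j+1}$, with $\|\omega-\omega'\|\le2\cdot16^{-j}$. Define

$$Y_n=\big[a((v+\omega')^\top x_n)-a((v+\omega)^\top x_n)\big]\,u^\top x_n.$$

The event is

$$\sum_{n\notin T_j}e_n(1-\mathbb E_E)Y_n>Kj2^{-j}\sqrt d.$$

The variable $(v+\omega)^\top x_n$ has bounded conditional density. For every $t>0$, the two gates therefore differ with probability at most $Ct+\|\omega-\omega'\|^2/t^2$. Optimizing over $t$ gives $C16^{-2j/3}$.

Hölder's inequality with exponents $4/3$ and $4$ yields $\mathbb E_E[Y_n^2\exp|Y_n|]\le C4^{-j}$. Hence

$$\mathbb E_E\exp\big(\lambda(1-\mathbb E_E)Y_n\big)\le\exp(C4^{-j}\lambda^2)\qquad\text{for }|\lambda|\le1.$$

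Use this with $\lambda=2^j\sqrt d\,e_n$. The event has probability at most $\exp(Cd-Kjd)$. There are at most $\exp(18jd)$ choices of indices at level $j$.

**Type 2: heavy tails.** For a level $j$ and $u\in U$, the event is

$$\sum_{n\in T_j}(u^\top x_n)^2\,\mathbf 1\{(u^\top x_n)^2>16j\}>Kd.$$

A standard normal $g$ satisfies $\mathbb E\exp(\frac14g^2\mathbf 1\{g^2>16j\})\le1+4^{-j}$. The probability is thus at most $\exp(d-Kd/4)$.

**Type 3: a crowded slab.** For a level $j$, $v\in V$ and $\omega\in\Omega_j$, the event is

$$\#\{n\in T_j:|(v+\omega)^\top x_n|\le2\cdot8^{-j}\}>m_j.$$

The count is a sum of independent indicators with mean at most $C2^{-j}d$. The probability is at most $\exp(C2^{-j}d-m_j)$. At level $j_0$ this is at most $\exp(-d/(2j_0))$, and there are only $|V|$ choices of indices.

**Type 4: a large radial component.** Let $u_*$ be the normalized component of $\bar w$ orthogonal to $E+H$. For $v\in V$, the event is $|u_*^\top Z_v|>K\sqrt d$. The summands are independent and centered, with sub-Gaussian norms at most $C|e_n|$. The probability is at most $2\exp(-cK^2d)$.

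**Type 5: a repeated gate pattern.** For $v\in V$, the event is that $\sum_n(v^\top x_n)^2\le36N$ and that $q_v$ is within $\sigma$ of the span of the recorded vectors.

The first condition is determined by the revealed information. When it holds, there is a set $T$ of at least $\theta N/2$ indices outside $S$ with $|e_n|\ge\theta/\sqrt N$ and $(v^\top x_n)^2\le144/\theta$. The gates on $T$ are conditionally independent, and their variances are bounded below by a constant $c'=c'(\theta,\rho)>0$.

Their expected squared distance from any fixed subspace of dimension at most $k$ is at least $c'(|T|-k)$. By Fact C, the distance is $\Omega(\sqrt N)$ except with probability $\exp(-\Omega(N))$. Apply this to the span of the recorded vectors, restricted to $T$ and divided entrywise by $e$. For sufficiently small $\sigma=\sigma(\theta,\rho)$, the event has probability $\exp(-\Omega(N))$.

**Type 6: a small gradient at a new pattern.** For $v\in V$, the event is that $q_v$ is farther than $\sigma$ from the span of the recorded vectors, and

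$$\operatorname{dist}\Big(\sum_nq_{v,n}x_n,\ E+H+\mathbb R\bar w\Big)\le3\gamma_1\sqrt d.\tag{8}$$

We assign this witness the bound $\exp(-d)$, which is justified in Section 11.4.

Now sum the bounds over all witnesses of one step. Since $K$ is large, $J|V|=\exp(o(d))$ and $N\ge d$, there is $c_1=c_1(\theta,\rho)>0$ with

$$\sum_{\text{witnesses}}(\text{assigned bound})\le\exp(-c_1d).\tag{9}$$

### 11.3 Every stalled direction has a witness

Assume $\|X\|\le3\sqrt N$, and let $w$ and $a\in\mathcal A(w)$ certify that $\bar w$ is stalled. Suppose no event of types 0–5 occurs. We show that an event of type 6 does.

Choose $v\in V$ within $N^{-4}$ of $w-\Pi w$. Set $\omega_{j_0}=\Pi\bar w$, and choose the other $\omega_j\in\Omega_j$ so that $\|\omega_j-\Pi w\|\le16^{-j}$ at every level. Write $a_n^j=a((v+\omega_j)^\top x_n)$. For $e_n\ne0$, let $l(n)$ be the first $j\ge j_0$ with $n\in T_j$.

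Telescoping each sample up to its own level gives

$$\sum_ne_na_n\Pi x_n=Z_v+R_1+R_2+R_3,\tag{10}$$

where

$$R_1=\sum_{j=j_0}^{J-1}\sum_{n\notin T_j}e_n(1-\mathbb E_E)\big[(a_n^{j+1}-a_n^j)\Pi x_n\big],$$

$$R_2=\sum_ne_n\,\mathbb E_E\big[a_n^{l(n)}\Pi x_n\big],\qquad R_3=\sum_ne_n\big(a_n-a_n^{l(n)}\big)\Pi x_n.$$

**The increments.** Type 1 fails and $U$ is a $1/2$-net. Therefore

$$\|R_1\|\le2K\sqrt d\sum_{j\ge j_0}j2^{-j}.$$

**The conditional means.** By Gaussian symmetry, $\mathbb E_E[a_n^j\Pi x_n]$ is a multiple of $\omega_j$, with coefficient at most $4$ in magnitude. Also $\sum_{n\in T_j}|e_n|\le2^j\sqrt d$. Hence

$$\operatorname{dist}(R_2,\mathbb R\,\Pi w)\le4\sqrt d\sum_{j\ge j_0}8^{-j}.$$

**The remaining gate changes.** Since type 2 fails, every $T\subset T_j$ satisfies

$$\|\Pi X_T\|^2\le4(Kd+16j|T|).\tag{11}$$

If $a_n\ne a_n^j$, including the case $w^\top x_n=0$, then

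$$|(v+\omega_j)^\top x_n|\le|(w-v-\omega_j)^\top x_n|\le8^{-j}+|(\Pi w-\omega_j)^\top x_n|.$$

Here we used $3N^{-7/2}\le8^{-J}$. Such a sample either lies in the slab of type 3 or satisfies $|(\Pi w-\omega_j)^\top x_n|>8^{-j}$.

Let $m$ be the number of samples of $T_j$ satisfying the latter condition. By (11),

$$m\,64^{-j}\le4\cdot256^{-j}(Kd+16jm).$$

For large $j_0$, this gives $m\le8K4^{-j}d\le m_j$. So at most $2m_j$ samples of level $j$ contribute to $R_3$.

Apply (11) to these samples. Their coefficients satisfy $|e_n|\le2/\sqrt{\theta d}$ at level $j_0$, and $|e_n|\le2^{1-j}/\sqrt d$ at later levels. We obtain

$$\|R_3\|\le C\sqrt d\,\Big((\theta j_0)^{-1/2}+\sum_{j>j_0}j^{3/2}2^{-j}\Big).$$

**Conclusion.** Choose $j_0$ so that the three bounds sum to at most $\gamma_1\sqrt d$. The left side of (10) differs from $X(a\odot e)$ by an element of $E+H$. For some real $\lambda$, therefore,

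$$\operatorname{dist}(Z_v+\lambda w,\ E+H)\le2\gamma_1\sqrt d.$$

Take the inner product with $u_*$. Since $u_*^\top w\ge1/2-\delta\ge1/4$ and type 4 fails, $|\lambda|\le4(K+1)\sqrt d$.

For large $j_0$, replacing $w$ by $\bar w$ thus costs at most $\delta|\lambda|\le\gamma_1\sqrt d$. Moreover $Z_v-\sum_nq_{v,n}x_n\in E+\mathbb R\bar w$. This proves (8).

Finally, $\sum_n(v^\top x_n)^2\le\|X\|^2\|v\|^2\le36N$. The failure of type 5 therefore gives the other condition of type 6.

### 11.4 Main proof: Multiplying the probabilities

Fix a sequence of $k$ witness labels, each consisting of a type and positions in the relevant nets. A label that does not describe valid indices stands for the empty event. After each step, enlarge $E$ according to the label:

| Type | Vectors added to $E$ |
|---|---|
| 0 | none |
| 1 | $\omega,\omega',u$ |
| 2 | $u$ |
| 3 | $\omega$ |
| 4 | $\Pi\bar w,u_*$ |
| 5, 6 | $\Pi\bar w$ |

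After a step of type 6, also record $q_v$.

For fixed labels, the resulting subspace $E_i$ depends only on $X_S$ and $\bar w_1,\dots,\bar w_i$. Let $\mathcal F_i$ be generated by these variables and the projections of the samples onto $E_i$. Given $\mathcal F_{i-1}$ and $\bar w_i$, the unrevealed components are independent standard Gaussians, as assumed in Section 11.2.

An event of types 0–5 at step $i$ belongs to $\mathcal F_i$. So the probability that all such events in the sequence occur is at most the product of their bounds.

It remains to treat type 6. Condition on $\mathcal F_k$, which determines all recorded vectors and whether each is $\sigma$-far from the span of its predecessors. Let $\Xi$ be the projection of $X_{S^c}$ onto $(E_k+H)^\perp$. It is a standard Gaussian matrix with at least $d/2$ rows.

Condition (8) implies $\|\Xi q\|\le3\gamma_1\sqrt d$ for each recorded $q$. Given the images of the earlier recorded vectors, $\Xi q$ is Gaussian with covariance at least $\sigma^2I$. By Fact D, the conditional probability of this inequality is at most

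$$(C\gamma_1/\sigma)^{d/2}\le\exp(-d),$$

once $\gamma_1$ is small relative to $\sigma$. The entire sequence therefore has probability at most the product of its assigned bounds.

If $\|X\|\le3\sqrt N$ and all $k$ directions are stalled, Section 11.3 produces, step by step, a sequence of labels whose events all occur. Summing over sequences and using (9) gives the bound $\exp(-c_1dk)$. ∎
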